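\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Op}{Op}

\begin{document}
\title{\bf Trace Formulae for the Lyapunov Exponents of Hybrid Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Lyapunov exponents of a hybrid stochastic heat equation having space-dependent coefficients with the eigenvalues of the averaged operator. On an interval, for all bounded coefficients, the differences add up to a squared $H^{1/2}$ seminorm of the noise coefficient. For smooth coefficients in a smooth bounded domain of dimension $d\ge2$, the heat traces of the two sequences first differ in the fourth term, by an energy defined through the billiard flow. We prove the latter formula whenever the Stratonovich potentials of the modes differ by constants, in particular without switching, and in general for all amplitudes of the switched potential outside a set of capacity zero.
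\end{abstract}

\section{Introduction}

Linear parabolic equations with stationary random coefficients have a sequence of Lyapunov exponents $\Lambda_1\ge\Lambda_2\ge\cdots$; see Ruelle \cite{r82} and Flandoli and Schauml\"offel \cite{fs90}. Most quantitative results concern $\Lambda_1$. For example, Mierczy\'nski and Shen \cite{ms08} bounded it below by the principal eigenvalue of the time-averaged operator. Brunet et al. \cite{bgk} expanded it for weak noise on a torus and computed it for space-time white noise on a circle. For the other exponents there are upper bounds by eigenvalue sums, e.g., Lieb \cite{l84}, and the one-dimensional Floquet theory of Chow et al. \cite{clm95}. In one dimension $\Lambda_1+\cdots+\Lambda_k$ is also the free energy of $k$ non-crossing polymers. This has recently been studied by replicas for $k=2$ in De Luca and Le Doussal \cite{dl26}, and numerically in Mu et al. \cite{msk26}.

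Bao, Mao and Yuan \cite{bmy} considered the hybrid stochastic heat equation
\[
du=(A+\alpha_{r(t)})u\,dt+\beta_{r(t)}u\,dB(t),
\]
where $A$ is the Dirichlet Laplacian, $r$ is a Markov chain with stationary distribution $(\pi_i)$, and $\alpha_i,\beta_i$ are constants. Their explicit solution shows that $\Lambda_n$ is the $n$th eigenvalue $\mu_n$ of the averaged operator
\[
H=A+\sum_i\pi_i\big(\alpha_i-\tfrac12\beta_i^2\big).
\]
If $\alpha_i$ and $\beta_i$ depend on $x$, the operators no longer commute and the explicit solution is lost. What remains of the identity $\Lambda_n=\mu_n$?

We show that its total defect can be computed. On $(0,\pi)$, for all bounded measurable coefficients,
\begin{equation}\label{i1}
\sum_{n=1}^\infty(\Lambda_n-\mu_n)=\frac18\sum_i\pi_i\sum_{j=1}^\infty j\,\hat\beta_i(j)^2,
\end{equation}
where $\hat\beta_i(j)$ are the cosine coefficients of $\beta_i$ and both sides may be $+\infty$. The left-hand side is a regularized trace in the sense of Gelfand and Levitan \cite{gl53}. The right-hand side is the quadratic form of the strong Szeg\H{o} theorem \cite{s52}. It does not involve $\alpha$ or the speed of switching, and it is exactly quadratic in the noise, however strong.

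For smooth coefficients in a smooth bounded domain of $\R^d$, $d\ge2$, the corresponding formula is
\begin{equation}\label{i2}
\lim_{t\downarrow0}t^{(d-3)/2}\sum_{n=1}^\infty\big(e^{t\Lambda_n}-e^{t\mu_n}\big)=\frac12\sum_i\pi_i\,\mathcal E(\beta_i),
\end{equation}
where $\mathcal E$ is an $H^{1/2}$ energy along billiard trajectories. We prove the upper bound in \eqref{i2} for all such equations. We prove equality if the functions $\alpha_i-\frac12\beta_i^2$ differ from each other by constants, which includes the ordinary stochastic heat equation. Otherwise we prove equality when the amplitude of their fluctuation avoids a set of logarithmic capacity zero; we do not know whether that set can be nonempty. To our knowledge both formulae are new even without switching.

The upper bounds come from measuring volumes in a suitably weighted norm. They are sharp and, up to the remainder, harmonic in a complex noise intensity, so the subharmonicity method of Herman \cite{h83} gives matching lower bounds at most intensities. To reach a prescribed real intensity, we use positivity when $d=1$ and a heavy-tailed complex deformation of the Brownian motion when $d\ge2$.

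Section 2 defines the exponents and Section 3 proves the upper bounds. Formulae \eqref{i1} and \eqref{i2} are proved in Sections 4 and 5, and each is followed by examples.

\section{Preliminaries}

Let $\OO\subset\R^d$ be a bounded domain with $C^\infty$ boundary and $A$ the Dirichlet Laplacian on the complex space $L^2(\OO)$. Functions are identified with multiplication operators, and $\|\cdot\|_2$ denotes the Hilbert--Schmidt norm. Let $r(t)$ be an irreducible Markov chain on $\mathbb S=\{1,\dots,N\}$ with generator $\Gamma$ and stationary distribution $(\pi_i)$, and let $B(t)$ be an independent real Brownian motion. We take $r$ stationary. Since all $\pi_i>0$, almost sure statements then hold for every initial mode.

For real $\alpha_i,\beta_i\in L^\infty(\OO)$ consider the It\^o equation
\begin{equation}\label{eq}
du=(A+\alpha_{r(t)})u\,dt+\beta_{r(t)}u\,dB(t).
\end{equation}
Solutions are variational, or equivalently mild; see \cite{kr79} for existence, uniqueness and It\^o's formula for $\|u\|^2$. Put
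\[
q:=\sum_i\pi_i\big(\alpha_i-\tfrac12\beta_i^2\big),\qquad q_i:=\alpha_i-\tfrac12\beta_i^2-q,\qquad H:=A+q,
\]
so that $\sum_i\pi_iq_i=0$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H$, with real orthonormal eigenfunctions $e_n$. Eq. \eqref{eq} is the case $\kappa=z=1$ of the Stratonovich equation
\begin{equation}\label{fam}
du=(H+\kappa q_{r(t)})u\,dt+z\beta_{r(t)}u\circ dB(t),\qquad\kappa,z\in\mathbb C.
\end{equation}
Its It\^o form is $du=(H+a_{r(t)})u\,dt+b_{r(t)}u\,dB$, where
\begin{equation}\label{ab}
a_i:=\kappa q_i+\tfrac12z^2\beta_i^2,\qquad b_i:=z\beta_i.
\end{equation}
The next lemma is applied conditionally on $r$.

\begin{lemma}\label{flow}
Let $a(t,x),b(t,x)$ be deterministic, complex and bounded by $K$. For $t>0$ the solution operator $U_t$ of $du=(H+a)u\,dt+bu\,dB$ satisfies $\E\|U_t\|_2^2\le C(t,K)$. If $a,b$ are polynomials in finitely many complex parameters, then $U_t$ has a version which is entire in them, and the supremum of $\|U_t\|_2$ over a compact set of parameters is square integrable.
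\end{lemma}

\begin{proof}
Iterate the mild equation. The $n$th term is a sum of $2^n$ iterated integrals of operators $e^{s_0H}c_1e^{s_1H}\cdots c_ne^{s_nH}$ with $\sum s_j=t$ and $\|c_j\|\le K$. By H\"older's inequality for Schatten norms, with exponents $2t/s_j$, these operators have Hilbert--Schmidt norm at most $K^n\|e^{tH}\|_2$. By the It\^o isometry and the Cauchy--Schwarz inequality, the $n$th term has mean square norm at most $\|e^{tH}\|_2(2K(1+t))^n/\sqrt{n!}$. So the series converges in mean square, locally uniformly in the parameters. Cauchy's estimates for the Taylor coefficients of the sum give the last assertion.
\end{proof}

\begin{definition}
Let $\kappa$ be real, $z=1$, and $U_t$ the solution operator of Eq. \eqref{fam}. Its sample Lyapunov exponents $\Lambda_1\ge\Lambda_2\ge\cdots\ge-\infty$ are defined by
\[
\Lambda_1+\dots+\Lambda_k=\lim_{T\to\infty}\frac1T\log\|{\wedge^k}U_T\|=\lim_{T\to\infty}\frac1T\E\log\|{\wedge^k}U_T\|\quad\mbox{a.s.}
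\]
Throughout, $T$ runs through the positive integers.
\end{definition}

The limits exist by Kingman's theorem. By Ruelle's theorem for compact operators \cite{r82}, almost surely the growth rate of every solution is one of the $\Lambda_n$ or $-\infty$. The same theorem, applied to $\wedge^kU_T$, shows that if $\Lambda_1+\dots+\Lambda_k$ is finite, then the vectors with a smaller growth rate form a proper closed subspace. Hence almost surely some basis vector $e_{n_1}\wedge\dots\wedge e_{n_k}$ grows at this rate.

We also need a standard fact of potential theory, for which \cite{ra95} is a general reference.

\begin{lemma}\label{pot}
Let $D\ge0$ be superharmonic in $\{|z|<R\}$ and let $\nu$ be a probability measure on $\{|z|\le R/2\}$. Then
\[
\int D\,d\nu\le C_R(1+\ell(\nu))D(0),\qquad\ell(\nu):=\sup_w\int\log^+\frac1{|z-w|}\,\nu(dz).
\]
In particular, every segment of length $\eta\le1/2$ in $\{|z|\le R/2\}$ contains a point where $D\le C_R\log(1/\eta)D(0)$.
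\end{lemma}

\begin{proof}
By the Riesz decomposition it suffices to treat positive harmonic functions and Green functions $G(\cdot,w)$. Harnack's inequality covers the former, and the latter when $|w|\ge3R/4$. For other $w$ use $G(0,w)\ge\log(4/3)$ and $G(z,w)\le\log(2R/|z-w|)$.
\end{proof}

\section{Volume Growth of Hybrid Stochastic Heat Equations}

For $\lambda\in\R$ let $Q$ be the orthogonal projection onto the span of the $e_n$ with $\lambda+\mu_n\ge0$, let $k=k(\lambda)$ be its rank, and let $Q^\perp=1-Q$. For a real bounded function $f$ set
\begin{equation}\label{var}
V_\lambda(f):=\|Q^\perp fQ\|_2^2=\tfrac12\|[Q,f]\|_2^2=\tr(Qf^2)-\tr\big((QfQ)^2\big).
\end{equation}
We write $V(\lambda):=\sum_i\pi_iV_\lambda(\beta_i)$ and
\[
F(\lambda):=\sum_n(\lambda+\Lambda_n)_+,\quad\bar F(\lambda):=\sum_n(\lambda+\mu_n)_+,\quad w_L(\lambda):=\sum_n(L-|\lambda+\mu_n|)_+.
\]

Let $P$ be a finite rank orthogonal projection with range in $H^1_0(\OO)$, and put $X=P-Q$. Traces involving $H$ are understood in the form sense. We use the identities $QXQ=-QX^2$ and $Q^\perp XQ^\perp=Q^\perp X^2$, familiar from the study of the Fermi sea, e.g., \cite{flls}. They give $\tr X(H+\lambda)=-\sum_n|\lambda+\mu_n|\langle X^2e_n,e_n\rangle$. They also show that the block diagonal part of $X$ has trace norm $\|X\|_2^2$. Since $0\le X^2\le1$, we obtain for $L>0$ and every bounded operator $M$
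\begin{equation}\label{sea}
\begin{split}
\tr X(H+\lambda)&\le w_L(\lambda)-L\|X\|_2^2,\\
|\tr XM|&\le\|M\|\,\|X\|_2^2+\|[Q,M]\|_2\|X\|_2.
\end{split}
\end{equation}

\begin{lemma}\label{drift}
Let $a,b$ be operators of norm at most $K$, where $K\ge1$, and let $0<\eps\le1$ and $L\ge9K^2\eps^{-2}$. Put $W=Q+\eps Q^\perp$, $G=WbW^{-1}$, $J=(G+G^*)/2$ and
\[
\Phi(P):=\tr P(H+\lambda)+\re\tr(PWaW^{-1})+\tfrac12\tr(PG^*G)-\tr(PJPJ).
\]
Then, whatever the rank of $P$,
\begin{equation}\label{phi}
\begin{split}
\Phi(P)\le{}&\bar F(\lambda)+\re\Big\{\tr(Qa)-\tfrac12\tr\big((QbQ)^2\big)\Big\}+w_L(\lambda)\\
&+\frac{\|[Q,a]\|_2^2}{\eps^2L}+\Big(\eps^2+\frac{25K^2}{\eps^4L}\Big)\|[Q,b]\|_2^2.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Since $QGQ=QbQ$ and $Q^\perp GQ=\eps Q^\perp bQ$,
\[
\Phi(Q)=\bar F(\lambda)+\re\Big\{\tr(Qa)-\tfrac12\tr\big((QbQ)^2\big)\Big\}+\tfrac12\eps^2\|Q^\perp bQ\|_2^2.
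\]
With $M=WaW^{-1}+\frac12G^*G-2JQJ$ we have
\[
\Phi(P)-\Phi(Q)=\tr X(H+\lambda)+\re\tr XM-\tr(XJXJ).
\]
Here $|\tr(XJXJ)|\le K^2\eps^{-2}\|X\|_2^2$ and $\|M\|\le\frac72K^2\eps^{-2}$. The Leibniz rule for commutators gives
\[
\|[Q,M]\|_2\le\eps^{-1}\|[Q,a]\|_2+5K\eps^{-2}\|[Q,b]\|_2.
\]
By \eqref{sea},
\[
\Phi(P)-\Phi(Q)\le w_L(\lambda)-\tfrac L2\|X\|_2^2+\|[Q,M]\|_2\|X\|_2\le w_L(\lambda)+\frac{\|[Q,M]\|_2^2}{2L},
\]
and \eqref{phi} follows.
\end{proof}

For the solution operator of Eq. \eqref{fam} and $k=k(\lambda)$ define
\[
g_T(\kappa,z):=\frac1T\E\log\|U_Te_1\wedge\dots\wedge U_Te_k\|-\sum_{n\le k}\mu_n.
\]
By Lemma \ref{flow}, $g_T$ is plurisubharmonic on $\mathbb C^2$. Moreover $g_T(0,0)=0$, and for real $\kappa$
\begin{equation}\label{chain}
\limsup_{T\to\infty}g_T(\kappa,1)\le\sum_{n\le k}(\Lambda_n-\mu_n)\le F(\lambda)-\bar F(\lambda).
\end{equation}

\begin{theorem}\label{upper}
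For every $R\ge1$ there is a constant $C_R$, independent of $\lambda$, with the following properties. Let $0<\eps\le1$, $L\ge C_R\eps^{-2}$ and
\[
\RR:=w_L(\lambda)+C_R\Big\{\frac1{\eps^2L}\sum_iV_\lambda(q_i)+\Big(\eps^2+\frac1{\eps^4L}\Big)V(\lambda)\Big\}.
\]
\begin{enumerate}
\item[(1)] For real $\kappa$ with $|\kappa|\le R$,
\[
F(\lambda)-\bar F(\lambda)\le\tfrac12V(\lambda)+\RR.
\]
\item[(2)] For complex $\kappa,z$ with $|\kappa|,|z|\le R$,
\[
g_T(\kappa,z)\le\tfrac12\re(z^2)V(\lambda)+\RR+\frac kT\log\frac1\eps.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi_i$ be the function $\Phi$ for the coefficients \eqref{ab}, and let $\Phi_i^*$ be the right-hand side of \eqref{phi}. By \eqref{var},
\[
\tr(Qa_i)-\tfrac12\tr\big((Qb_iQ)^2\big)=\kappa\tr(Qq_i)+\tfrac12z^2V_\lambda(\beta_i).
\]
Since $\sum\pi_iq_i=0$ and $\|[Q,\beta_i^2]\|_2\le2\|\beta_i\|_\infty\|[Q,\beta_i]\|_2$, we get
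\begin{equation}\label{mean}
\sum_i\pi_i\Phi_i^*\le\bar F(\lambda)+\tfrac12\re(z^2)V(\lambda)+\RR.
\end{equation}

Let $u_1,\dots,u_l$ be solutions with deterministic orthonormal initial data. As $W$ commutes with $H$, the vectors $Wu_j$ solve the equation with coefficients $Wa_iW^{-1}$ and $G_i=Wb_iW^{-1}$. Let $\Sigma$ be their Gram matrix and $P_t$ the projection onto their span. While $\Sigma$ is invertible, It\^o's formula gives
\[
\begin{split}
\tfrac12d\log\det\Sigma&=\tfrac12\tr(\Sigma^{-1}d\Sigma)-\tfrac14\tr\big((\Sigma^{-1}d\Sigma)^2\big)\\
&=\big(\Phi_{r(t)}(P_t)-l\lambda\big)dt+\re\tr(P_tG_{r(t)})\,dB.
\end{split}
\]
This is the usual Furstenberg--Khasminskii computation. If the solutions ever become linearly dependent, they remain so by uniqueness. Since $\eps\le W\le1$, in either case
\begin{equation}\label{vol}
\log\|u_1(T)\wedge\dots\wedge u_l(T)\|\le l\log\frac1\eps+\int_0^T\big(\Phi^*_{r(t)}-l\lambda\big)dt+I_T,
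\end{equation}
where $I_T$ is an It\^o integral with bounded integrand.

Taking $l=k$, $u_j(0)=e_j$ and expectations proves (2). Dividing \eqref{vol} by $T$ and using the ergodic theorem shows that every basis vector of $\wedge^lL^2$ almost surely grows at rate at most $\sum\pi_i\Phi_i^*-l\lambda$. Hence $\sum_{n\le l}(\lambda+\Lambda_n)\le\sum\pi_i\Phi_i^*$. The supremum over $l$ gives (1).
\end{proof}

\section{Regularized Sums of Lyapunov Exponents}

In this section $\OO=(0,\pi)$, so that $\mu_n=-n^2+O(1)$. For large $k$ we take $\lambda=k^2+k$. Then $Q$ has rank $k$ and $w_{k/2}(\lambda)=0$. We write $V_k(f)$ and $V_k$ for $V_\lambda(f)$ and $V(\lambda)$, and set
\[
\hat f(j):=\frac2\pi\int_0^\pi f(x)\cos jx\,dx,\qquad V_k^0(f):=\frac14\sum_{1\le n\le k<m}\big(\hat f(m-n)-\hat f(m+n)\big)^2.
\]

\begin{lemma}\label{szego}
For real $f\in L^\infty(0,\pi)$, as $k\to\infty$,
\[
V_k(f)^{1/2}-V_k^0(f)^{1/2}\to0,\qquad V_k(f)=o(k),\qquad V_k(f)\to\frac14\sum_{j\ge1}j\hat f(j)^2\in[0,\infty].
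\]
\end{lemma}

\begin{proof}
In the sine basis $f$ has entries $\frac12(\hat f(m-n)-\hat f(m+n))$. Thus $V_k^0(f)=\frac12\|[Q^0,f]\|_2^2$, where $Q^0$ projects onto the first $k$ sines. We have
\begin{equation}\label{th}
\begin{split}
\sum_{n\le k<m}\hat f(m-n)^2&=\sum_{j\ge1}\min(j,k)\hat f(j)^2,\\
\sum_{n\le k<m}\hat f(m+n)^2&\le k\sum_{j>k}\hat f(j)^2.
\end{split}
\end{equation}
Both sums are $o(k)$. If $\sum j\hat f(j)^2<\infty$, the second tends to zero, and so $V_k^0(f)$ has the stated limit. Otherwise, keeping only the terms with $m-n\le j_0$ gives $\liminf V_k^0(f)\ge\frac14\sum_{j\le j_0}j\hat f(j)^2$ for every $j_0$, and the limit is infinite.

It remains to show that $X=Q-Q^0$ satisfies $\|X\|_2\to0$. Since $Q$ maximizes $\tr P(H+\lambda)$, we have $\tr X(H+\lambda)\ge0$. Applying \eqref{sea} to $A$ and $Q^0$, with $L=k$ and $M=q$, gives
\[
(k-\|q\|_\infty)\|X\|_2\le\|[Q^0,q]\|_2=o(\sqrt k).\qedhere
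\]
\end{proof}

\begin{theorem}\label{one}
Let $\OO=(0,\pi)$ and let $\alpha_i,\beta_i$ be real, bounded and measurable. The Lyapunov exponents of Eq. \eqref{eq} are finite and have the following properties.
\begin{enumerate}
\item[(1)] As $k\to\infty$,
\[
\sum_{n\le k}(\Lambda_n-\mu_n)=\tfrac12V_k+o(1+V_k).
\]
\item[(2)] With values in $[0,\infty]$,
\[
\lim_{k\to\infty}\sum_{n\le k}(\Lambda_n-\mu_n)=\frac18\sum_{i=1}^N\pi_i\sum_{j=1}^\infty j\,\hat\beta_i(j)^2.
\]
In particular, the series converges if and only if every $\beta_i$ belongs to $H^{1/2}(0,\pi)$, and its sum is zero if and only if every $\beta_i$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{szego} it suffices to prove (1). Use Theorem \ref{upper} with $R=4$ and $L=k/2$. Let $\eps=\eps_k\to0$ so slowly that $\eps^4k\to\infty$ and $V_k(q_i)/(\eps^2k)\to0$ for all $i$. Then $\RR=o(1+V_k)$, and the upper bound follows from \eqref{chain}.

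For the lower bound, we first show that $g(z):=g_T(z,z)$ is convex on $\R$. Let $\kappa=z$ be real, and put $\Psi(t,x)=\det[(U_te_n)(x_m)]_{m,n\le k}$. By the product rule, $\Psi$ solves a Stratonovich heat equation on $(0,\pi)^k$ with potential $\sum_m(q+zq_{r(t)})(x_m)$ and noise coefficient $z\sum_m\beta_{r(t)}(x_m)$. Being antisymmetric, it solves the Dirichlet problem on the simplex $\{0<x_1<\dots<x_k<\pi\}$, as in Karlin and McGregor \cite{km59}. Its initial value is the principal eigenfunction of $\sum_mH_{x_m}$ on the simplex and therefore has one sign there.

Let $\xi$ be an independent diffusion with generator $\Delta$, started at $x$, and let $\tau$ be its exit time from the simplex. The Feynman--Kac formula reads
\[
|\Psi(T,x)|=\E^\xi\Big[1_{\{\tau>T\}}|\Psi(0,\xi_T)|\exp\Big\{\sum_m\int_0^Tq(\xi^m_t)dt+zY\Big\}\Big],
\]
where
\[
Y=\sum_m\Big\{\int_0^Tq_{r(t)}(\xi^m_{T-t})dt+\int_0^T\beta_{r(t)}(\xi^m_{T-t})dB(t)\Big\}.
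\]
It holds for bounded measurable coefficients, since expanding the exponential in iterated It\^o integrals gives the series of Lemma \ref{flow}. By H\"older's inequality $\log\|\Psi(T)\|$ is convex in $z$, and hence so is $g$.

Put $\RR'=\RR+kT^{-1}\log(1/\eps)$. The function
\[
D(z)=\tfrac12\re(z^2)V_k+\RR'-g(z)
\]
is nonnegative and superharmonic for $|z|<4$, and $D(0)=\RR'$. For $\eta\le1/2$, Lemma \ref{pot} gives $s\in[0,\eta]$ with $D(1+s)\le C\log(1/\eta)\RR'$. By convexity and $D(1+2s)\ge0$,
\[
g(1)\ge2g(1+s)-g(1+2s)\ge\big(\tfrac12-\eta^2\big)V_k-2C\log(1/\eta)\RR'.
\]
Let $T\to\infty$ and use \eqref{chain}. Letting $k\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
On an interval, the identity $\Lambda_n=\mu_n$ of \cite{bmy} can therefore hold for all $n$ only if the noise coefficients are constant in space. On the other hand, $\Lambda_n-\mu_n\to0$ whenever all $\beta_i\in H^{1/2}$.
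\end{remark}

\begin{example}
For $du=Au\,dt+u\cos x\circ dB$ we obtain
\[
\sum_n(\Lambda_n+n^2)=\frac18.
\]
Now let $r(t)=\pm1$ change sign at rate $\gamma$, and consider
\[
\partial_tu=Au+\sqrt\gamma\,r(t)\,u\cos x.
\]
The driving path $\sqrt\gamma\int_0^tr(s)ds$ converges in law to $B$ as $\gamma\to\infty$. Nevertheless, Theorem \ref{one} gives $\sum_n(\Lambda_n+n^2)=0$ for every $\gamma$. Thus the regularized sum distinguishes white noise from arbitrarily fast switching.
\end{example}

\begin{example}
Let the noise act on half of the interval, $\beta_i=\sigma_i1_{(0,\pi/2)}$. Then $\hat\beta_i(j)=2\sigma_i\sin(j\pi/2)/(\pi j)$. The two sums in \eqref{th} are $2\sigma_i^2\pi^{-2}\log k+O(1)$ and $O(1)$. Hence, for any bounded $\alpha_i$,
\[
\lim_{k\to\infty}\frac1{\log k}\sum_{n\le k}(\Lambda_n-\mu_n)=\frac1{4\pi^2}\sum_i\pi_i\sigma_i^2.
\]
\end{example}

\section{Heat Traces of Lyapunov Exponents}

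From now on $d\ge2$ and $\alpha_i,\beta_i\in C^\infty(\overline\OO)$. Large spectral gaps and the positivity of $\Psi$ are no longer available. We replace the first by averaging over $\lambda$, and the second by Lemma \ref{harnack} below.

Let $\phi_s$ be the billiard flow on $\OO\times\R^d$, in which $x$ moves with velocity $\xi$ and is reflected specularly at $\partial\OO$. Almost every trajectory is defined for all times and has finitely many reflections in bounded time, all transversal. The flow preserves Lebesgue measure \cite[Chapter 6]{cfs} and $|\xi|$, and hence also
\[
\mm(dx,d\xi):=(2\pi)^{-d}e^{-|\xi|^2}dx\,d\xi.
\]
For real $f\in C^\infty(\overline\OO)$, regarded as a function of $(x,\xi)$, define
\[
\mathcal E(f):=\frac1\pi\int_0^\infty\|f\circ\phi_s-f\|^2_{L^2(\mm)}\frac{ds}{s^2}.
\]
Write $a\circ\phi_s=e^{\ii s\mathsf D}a$, with $\mathsf D$ self-adjoint on $L^2(\mm)$. By the spectral theorem $\mathcal E(f)=\langle|\mathsf D|f,f\rangle$. This is finite, and it vanishes only for constant $f$.

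The next lemma is a version, for domains, of the known relation between off-diagonal matrix elements and the classical flow; see Zelditch \cite{z96}. Related energies occur in the Szeg\H{o} theorems of Guillemin and Okikiolu \cite{go97} and Deleporte and Lambert \cite{dl23}. We give a proof which covers the boundary.

\begin{lemma}\label{bill}
For real $f\in C^\infty(\overline\OO)$, as $t\downarrow0$,
\[
t^2\int_\R V_\lambda(f)e^{-t\lambda}d\lambda=t^{(3-d)/2}\big(\mathcal E(f)+o(1)\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a core for $\mathsf D$.} Let $\mathcal A$ be the linear span of the functions
\begin{equation}\label{mono}
a=g(x)(Y_1(x)\cdot\xi)\cdots(Y_l(x)\cdot\xi)|\xi|^{2j},\qquad l,j\ge0,
\end{equation}
where $g\in C^\infty(\overline\OO)$ and the $Y$'s are smooth vector fields tangent to $\partial\OO$. These functions are unchanged by reflections. They therefore lie in the domain of $\mathsf D$, with $\mathsf Da=-\ii\xi\cdot\nabla_xa$. To show that $\mathcal A$ is a core, we prove that a real $v\in L^2(\mm)$ vanishes if
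\begin{equation}\label{orth}
\int v\,(a+\xi\cdot\nabla_xa)\,d\mm=0\qquad\mbox{for all }a\in\mathcal A.
\end{equation}
Recall that a signed measure with finite exponential moments is zero if it annihilates all polynomials.

The space $\mathcal A$ contains every polynomial in $\xi$ with coefficients in $C_c^\infty(\OO)$. So \eqref{orth} gives $\xi\cdot\nabla_xv=v$ in $\OO$ for almost every $\xi$. Thus $v$ is an exponential along almost every chord and has boundary values. Let $\nn$ be a smooth extension of the outer normal. Integrating $\xi\cdot\nabla_x(v^2\,\xi\cdot\nn)$ along chords gives
\[
\int_{\partial\OO}v^2(\xi\cdot\nn)^2dS\le C(1+|\xi|^2)\int_\OO v^2dx.
\]
This justifies Green's formula for $va$, and \eqref{orth} becomes
\[
\int_{\partial\OO}\int_{\R^d}va\,(\xi\cdot\nn)e^{-|\xi|^2}d\xi\,dS=0.
\]
On $\partial\OO$, the tangential components of $\xi$ and $|\xi|^2$ generate all polynomials which are even in $\xi\cdot\nn$. Hence $v\,\xi\cdot\nn$ is odd in $\xi\cdot\nn$, that is, $v$ is unchanged by reflections. It follows that $v\circ\phi_s=e^sv$. As $\mm$ is invariant, $v=0$.

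\emph{Step 2: quantization.} Let $h=\sqrt t$. For a polynomial $a=\sum a_\gamma(x)\xi^\gamma$ with coefficients in $C^\infty(\overline\OO)$ put
\[
\Op_ha:=h^{d/2}\sum_\gamma a_\gamma(x)(-\ii h\partial)^\gamma e^{h^2H/2}.
\]
The kernel $p_s$ of $e^{sH}$ satisfies $|\partial_x^\gamma p_s(x,y)|\le C_\gamma s^{-(d+|\gamma|)/2}e^{-c|x-y|^2/s}$ for $s\le1$; see \cite{ei70}. After parabolic rescaling at an interior point it converges to the free heat kernel, by the Feynman--Kac formula. By these bounds its $x$-derivatives converge too. Dominated convergence and Plancherel's theorem give
\begin{equation}\label{iso}
\lim_{h\to0}\|\Op_ha\|_2=\|a\|_{L^2(\mm)}.
\end{equation}
By polarization, inner products converge as well.

Let $\mathsf D_h$ be the self-adjoint operator on the Hilbert--Schmidt class which multiplies the entry $\langle Se_n,e_m\rangle$ of $S$ by $h(\mu_n-\mu_m)/2$. To \eqref{mono} associate
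\[
S_h=h^{d/2}g\,(-\ii hY_1\cdot\nabla)\cdots(-\ii hY_l\cdot\nabla)(-h^2H)^je^{h^2H/2},
\]
and to a finite sum of such functions associate the corresponding sum. Since the fields are tangent, $S_he_n$ is smooth and vanishes on $\partial\OO$. Hence $\mathsf D_hS_h=-\frac h2[H,S_h]$, where the commutator is that of differential operators. By the Leibniz rule and \eqref{iso}, in Hilbert--Schmidt norm,
\begin{equation}\label{gen}
S_h=\Op_ha+O(h),\qquad\mathsf D_hS_h=\Op_h(\mathsf Da)+O(h).
\end{equation}

\emph{Step 3: spectral measures.} Let $\sigma_h$ be the spectral measure of $\Op_hf$ for $\mathsf D_h$, and $\sigma$ that of $f$ for $\mathsf D$. For nonreal $\zeta$ and $\eta>0$, Step 1 gives $a\in\mathcal A$ with $\|(\mathsf D-\zeta)a-f\|<\eta$. By \eqref{iso} and \eqref{gen},
\[
\limsup_{h\to0}\|(\mathsf D_h-\zeta)^{-1}\Op_hf-\Op_ha\|_2\le\eta/|\im\zeta|,
\]
and the same bound holds for $\|(\mathsf D-\zeta)^{-1}f-a\|$. Thus the Stieltjes transform of $\sigma_h$ converges to that of $\sigma$. The second moments of $\sigma_h$ are bounded, by \eqref{gen} with $a=f$. Since $f$ is real, $\sigma$ is symmetric. Hence $2\int\tau_+\sigma_h(d\tau)\to\int|\tau|\sigma(d\tau)=\mathcal E(f)$. Finally,
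\[
\begin{split}
t^2\int V_\lambda(f)e^{-t\lambda}d\lambda&=t\sum_{\mu_n>\mu_m}|\langle fe_n,e_m\rangle|^2(e^{t\mu_n}-e^{t\mu_m})\\
&=h^{2-d}\int_{\tau>0}(1-e^{-2h\tau})\sigma_h(d\tau)=h^{3-d}\big(\mathcal E(f)+o(1)\big).\qedhere
\end{split}
\]
\end{proof}

We next deform a Gaussian variable by rotating it at a random speed. Let $\rho,\theta,\omega$ be independent, where $\rho$ is the length of a standard planar Gaussian vector, $\theta$ is uniform on $[0,2\pi)$, and $\omega-\log4$ is exponential with mean $1/2$. Put
\[
Z(w):=\rho\cos(\theta+\omega w),\qquad w\in\mathbb C.
\]
Then $Z(0)$ is standard Gaussian, and the law of $Z(w)$ depends only on $\im w$. Since $|Z(w)|\le\rho e^{\omega|\im w|}$,
\begin{equation}\label{mom}
\E\sup_{|\im w|\le y}|Z(w)|^{5/3}<\infty\qquad\mbox{for }y<6/5.
\end{equation}

\begin{lemma}\label{jensen}
If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(\zeta)\le C(1+|\zeta|)$, then $\E\varphi(Z(\ii))\ge\varphi(0)$.
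\end{lemma}

\begin{proof}
We may assume that $\varphi(0)$ is finite and, as $Z(\ii)$ is symmetric, that $\varphi$ is even. Then $\varphi$ is a subharmonic function of $\zeta^2$ of order at most $1/2$. Hadamard's representation \cite[Chapter 4]{hk76} gives
\[
\varphi(\zeta)=\varphi(0)+\int\log|1-\zeta^2/a^2|\,\nu(da),
\]
with a positive measure $\nu$ for which $\int\log(1+|a|^{-3/2})\nu(da)<\infty$. Together with \eqref{mom}, this makes the positive part of the integrand integrable when $\zeta=Z(\ii)$. By Fubini's theorem and symmetry, it suffices to prove $\E\log|1-Z(\ii)/a|\ge0$ for $a\ne0$.

Fix $\rho$ and let
\[
j(y)=\frac1{2\pi}\int_0^{2\pi}\log|1-\rho\cos(\theta+\ii y)/a|\,d\theta.
\]
This function is even and convex, so $j(y)\ge j(0)$. Jensen's formula gives $j(y)\ge\log(\rho e^y/(2|a|))$. If $|a|\le2\rho$, the latter bound yields $j(\omega)\ge0$. If $|a|>2\rho$, then
\[
j(0)\ge\tfrac12\log(1-\rho^2/|a|^2)\ge-\rho^2/|a|^2.
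\]
Averaging over $\omega$, we obtain
\[
\E j(\omega)\ge\E\log^+\frac{\rho e^\omega}{2|a|}-\frac{\rho^2}{|a|^2}=\frac{2\rho^2}{|a|^2}-\frac{\rho^2}{|a|^2}\ge0.\qedhere
\]
\end{proof}

Fix $R\ge4$. For large $\lambda$ let $\RR(\lambda)$ be the remainder of Theorem \ref{upper} with $\eps=\lambda^{-1/28}$ and $L=\lambda^{3/14}$. Then
\[
\RR(\lambda)\le w_L(\lambda)+C\lambda^{-1/14}\Big(V(\lambda)+\sum_iV_\lambda(q_i)\Big).
\]
Weyl's bound $k(\lambda)\le C\lambda^{d/2}$ shows that the integral of the first term over $[s,2s]$ is $O(s^{3/7+d/2})$. Lemma \ref{bill} gives $\int_s^{2s}V_\lambda(f)d\lambda=O(s^{(d+1)/2})$. Hence $\int_s^{2s}\RR\,d\lambda=O(s^{(d+1)/2-1/14})$, and for large $\lambda_0$
\begin{equation}\label{int}
\int_{\lambda_0}^\infty(1+\RR(\lambda))\lambda^{-p}d\lambda<\infty,\qquad p:=\frac{d+1}2-\frac1{20}.
\end{equation}

\begin{lemma}\label{harnack}
Let $\kappa$ be real with $|\kappa|\le R$. There is a constant $C$ such that, for all large $\lambda$ and all $T\ge k\log(1/\eps)$,
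\[
g_T(\kappa,1)\ge\tfrac12V(\lambda)-C\log\lambda\,\big(1+\RR(\lambda)+|g_T(\kappa,0)|\big).
\]
\end{lemma}

\begin{proof}
Put $\mathcal U=\frac12V(\lambda)+\RR(\lambda)+3$. We shall show that if $0<z<1$ and $\delta:=\sqrt{1-z^2}\le\lambda^{-d-4}$, then
\begin{equation}\label{seven}
\mathcal U-g_T(\kappa,1)\le7\big(\mathcal U-g_T(\kappa,z)\big).
\end{equation}
This suffices. Indeed, apply Lemma \ref{pot} to the nonnegative superharmonic function
\[
D(z)=\tfrac12\re(z^2)V(\lambda)+\RR(\lambda)+1-g_T(\kappa,z).
\]
It gives such a $z$ with $D(z)\le C\log\lambda\,D(0)$. Since $V(\lambda)\le Ck$, we have $\mathcal U-g_T(\kappa,z)\le D(z)+3$.

\emph{Step 1: perturbing the driving path.} Condition on $r$, and cut $[0,T]$ at the integers and at the jumps of $r$. The expected number of pieces is at most $CT$. For a continuous complex path $f$, replace $zB$ by $zB+f$ in Eq. \eqref{fam}, and let
\[
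\psi(f):=\E\big[\log\|u_1(T)\wedge\dots\wedge u_k(T)\|\,\big|\,r\big]-T\sum_{n\le k}\mu_n,\qquad u_j(0)=e_j.
\]
On a piece starting at $s$, with $\beta=\beta_{r(s)}$, the perturbed equation is defined by the usual substitution $u=e^{y\beta}v$, $y=f(t)-f(s)$. This removes $df$ and replaces $H$ by
\[
H_y=H+2y\nabla\beta\cdot\nabla+y\Delta\beta+y^2|\nabla\beta|^2.
\]
By the energy estimate, $u_j(T)$ is continuous in mean square as a function of $f\in C[0,T]$. Hence $\psi$ is upper semicontinuous. If $B'$ is a Brownian motion independent of $(r,B)$, then $zB+\delta B'$ is a Brownian motion, and It\^o's formula gives
\begin{equation}\label{ends}
\E\psi(\delta B')=Tg_T(\kappa,1),\qquad\E\psi(0)=Tg_T(\kappa,z).
\end{equation}

\emph{Step 2: stability of the upper bound.} Let $f=f_1+f_2$, where both terms are continuous and piecewise smooth and $f_2$ vanishes at the cut points. We claim that
\begin{equation}\label{stab}
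\psi(f)\le Y+\lambda^{d+3}\int_0^T\big(|\dot f_1|+|f_2|^2\big)dt,
\end{equation}
where $Y$ is a bounded function of $r$ with $\E Y\le T(\mathcal U-1)$.

The substitution $u=e^{f_2\beta}v$ does not change the solution at the cut points. It turns the perturbed equation into Eq. \eqref{fam} with the additional drift operator $M=\dot f_1\beta+H_{f_2}-H$. Let $c_0=1+\|q\|_\infty$. Since $W$ commutes with $H$, the operator $W^{-1}$ has norm at most $\eps^{-1}$ for the norm $\langle(c_0-H)v,v\rangle^{1/2}$ on $H_0^1$. So, for $\|v\|=1$ and $0<\eta<1$,
\[
\re\langle WMW^{-1}v,v\rangle\le\eta\langle(c_0-H)v,v\rangle+C\eta^{-1}\eps^{-2}\big(|\dot f_1|+|f_2|^2\big).
\]
For $P$ of rank $k$, the definition of $\Phi_i$ gives $\tr P(c_0-H)\le Ck\lambda-\Phi_i(P)$. Therefore
\[
\Phi_i(P)+\re\tr(PWMW^{-1})\le(1-\eta)\Phi_i^*+C\eta k\lambda+\frac{Ck}{\eta\eps^2}\big(|\dot f_1|+|f_2|^2\big).
\]
We have $|\Phi_i^*|\le C\lambda^{1+d/2}$. With $\eta=\lambda^{-2-d/2}$ and $\lambda$ large, the right-hand side is thus at most $\Phi_i^*+1+\lambda^{d+3}(|\dot f_1|+|f_2|^2)$. The proof of \eqref{vol} now gives \eqref{stab}, with
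\[
Y=k\log(1/\eps)+\int_0^T\big(\Phi^*_{r(t)}-\bar F(\lambda)+1\big)dt.
\]
The bound on $\E Y$ follows from \eqref{mean}.

\emph{Step 3: coordinates.} On each piece $I$ take the orthonormal cosine basis of $L^2(I)$, extended by zero, and let $\varphi_{I,m}$, $m\ge0$, be the primitives vanishing at $0$. As $|I|\le1$, we have $\int|\dot\varphi_{I,m}|\le1$. For $m\ge1$ these functions vanish at the cut points, are mutually orthogonal, and satisfy $\int\varphi_{I,m}^2\le m^{-2}$. Put
\[
\psi_n(\zeta):=\psi\Big(\delta\sum_I\sum_{m\le n}\zeta_{I,m}\varphi_{I,m}\Big).
\]
By Lemma \ref{flow}, $\psi_n$ is plurisubharmonic. By \eqref{stab} with $f_2=0$, it is bounded above by a function of linear growth.

For a bound uniform in $n$, put the terms with $m=0$ into $f_1$. Put each other term into $f_1$ or $f_2$, whichever gives the smaller contribution to \eqref{stab}. Since $\min(x,x^2m^{-2})\le x^{5/3}m^{-4/3}$ for $x\ge0$,
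\begin{equation}\label{growth}
\psi_n(\zeta)\le Y+\lambda^{d+3}\delta\sum_I\sum_{m\le n}\frac{1+|\zeta_{I,m}|^{5/3}}{(1\vee m)^{4/3}}.
\end{equation}

\emph{Step 4: deformation.} We may assume that $g_T(\kappa,z)$ is finite. Let $Z_{I,m}$ be independent copies of $Z$, independent of $(r,B)$, and put
\[
\chi_n(w):=\E\psi_n\big((Z_{I,m}(w))_{I,m}\big).
\]
Lemma \ref{jensen}, applied to one coordinate at a time, gives $\chi_n(\ii)\ge Tg_T(\kappa,z)$. By \eqref{mom} and \eqref{growth}, $\chi_n$ is subharmonic in the strip $|\im w|<6/5$, and for large $\lambda$
\[
\chi_n(7\ii/6)\le T(\mathcal U-1)+CT\lambda^{d+3}\delta\le T\mathcal U.
\]
Since $\chi_n$ depends only on $\im w$, it is a convex function of $\im w$. Hence
\[
Tg_T(\kappa,z)\le\chi_n(\ii)\le\tfrac17\chi_n(0)+\tfrac67T\mathcal U.
\]
At $w=0$ the coordinates are independent standard Gaussian variables. Given $r$, the series $\sum Z_{I,m}(0)\varphi_{I,m}$ therefore converges uniformly, almost surely, to a Brownian motion. Upper semicontinuity of $\psi$, Fatou's lemma with the majorant from \eqref{growth}, and \eqref{ends} give $\limsup_n\chi_n(0)\le Tg_T(\kappa,1)$. This proves \eqref{seven}.
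\end{proof}

We can now prove the heat trace formula. For real $\kappa$ let $\Lambda_n(\kappa)$ be the exponents of Eq. \eqref{fam} with $z=1$. Thus $\kappa$ is the amplitude of the switched part of the potential, the averaged operator is $H$ for every $\kappa$, and $\kappa=1$ gives Eq. \eqref{eq}. Put
\[
\Theta_\kappa(t):=\sum_{n=1}^\infty\big(e^{t\Lambda_n(\kappa)}-e^{t\mu_n}\big).
\]

\begin{theorem}\label{high}
Let $d\ge2$, let $\OO$ be a bounded domain with $C^\infty$ boundary, and let $\alpha_i,\beta_i\in C^\infty(\overline\OO)$ be real.
\begin{enumerate}
\item[(1)] For every real $\kappa$,
\[
\limsup_{t\downarrow0}t^{(d-3)/2}\Theta_\kappa(t)\le\frac12\sum_{i=1}^N\pi_i\mathcal E(\beta_i).
\]
\item[(2)] There is a set $\mathcal N\subset\R\setminus\{0\}$ of logarithmic capacity zero, depending only on $H$, $(q_i)$ and $\Gamma$, such that for $\kappa\notin\mathcal N$
\begin{equation}\label{main}
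\lim_{t\downarrow0}t^{(d-3)/2}\Theta_\kappa(t)=\frac12\sum_{i=1}^N\pi_i\mathcal E(\beta_i).
\end{equation}
\item[(3)] If the functions $\alpha_i-\frac12\beta_i^2$ differ from each other by constants, in particular if $N=1$, then $\mathcal N$ is empty and \eqref{main} holds for Eq. \eqref{eq}.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $e^{t\Lambda}=t^2\int_\R(\lambda+\Lambda)_+e^{-t\lambda}d\lambda$,
\[
\Theta_\kappa(t)=t^2\int_\R\big(F(\lambda)-\bar F(\lambda)\big)e^{-t\lambda}d\lambda.
\]
The functions $F,\bar F,V$ are locally bounded and vanish for very negative $\lambda$. So a half-line $\lambda\le\lambda_0$ contributes only $O(t^2)$ to their integrals. Also, if $S\ge0$ and $\int_{\lambda_0}^\infty S(\lambda)\lambda^{-p}d\lambda<\infty$, then
\begin{equation}\label{small}
t^2\int_{\lambda_0}^\infty S(\lambda)\log\lambda\,e^{-t\lambda}d\lambda=O\big(t^{2-p}\log(1/t)\big)=o\big(t^{(3-d)/2}\big).
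\end{equation}

(1) Combine Theorem \ref{upper}(1), Lemma \ref{bill}, \eqref{int} and \eqref{small}.

(2) Put $\gamma(\lambda,\kappa)=\liminf_T|g_T(\kappa,0)|$. Let $\mathcal N$ be the Borel set of real $\kappa$ such that
\[
\int_{\lambda_0}^\infty\gamma(\lambda,\kappa)\lambda^{-p}d\lambda=\infty\qquad\mbox{for every }\lambda_0\ge1.
\]
It depends only on Eq. \eqref{fam} with $z=0$, and it does not contain $0$. By \eqref{chain} and Lemma \ref{harnack}, for large $\lambda$,
\[
F(\lambda)-\bar F(\lambda)\ge\tfrac12V(\lambda)-C\log\lambda\,\big(1+\RR(\lambda)+\gamma(\lambda,\kappa)\big).
\]
For $\kappa\notin\mathcal N$, \eqref{main} now follows from Lemma \ref{bill}, \eqref{int}, \eqref{small} and (1).

Let $\nu$ be a probability measure on $[-R/2,R/2]$ with $\ell(\nu)<\infty$. For large $\lambda$ and $T$, apply Lemma \ref{pot} to $1+\RR(\lambda)-g_T(\cdot,0)$. Since $g_T(0,0)=0$, this and Fatou's lemma give
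\[
\int\gamma(\lambda,\kappa)\,\nu(d\kappa)\le C_\nu(1+\RR(\lambda)).
\]
By \eqref{int} and Tonelli's theorem, $\nu(\mathcal N)=0$. By Frostman's theorem, a Borel set of positive capacity carries such a measure for some $R$. Hence $\mathcal N$ has capacity zero.

(3) In this case every $q_i$ is constant, so $g_T(\kappa,0)=k\kappa\sum_i\pi_iq_i=0$.
\end{proof}

\begin{remark}
The heat trace of $H$ has the classical expansion $\sum_{j\ge0}c_jt^{(j-d)/2}$. Whenever \eqref{main} holds, $\sum_ne^{t\Lambda_n}$ has a four-term expansion with the same $c_0,c_1,c_2$. Thus the Lyapunov exponents obey Weyl's law, by Karamata's theorem, and they determine the volume of $\OO$ and the area of $\partial\OO$. The fourth coefficient is strictly larger than $c_3$ unless every $\beta_i$ is constant.
\end{remark}

\begin{remark}
A set of capacity zero has Hausdorff dimension zero. We have not shown that $\mathcal N$ is empty when the $q_i$ are nonconstant. By the definition of $\mathcal N$, this remaining question concerns only the switched equation without Brownian noise.
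\end{remark}

\begin{example}
In the unit ball of $\R^3$ consider
\[
du=Au\,dt+\sigma_{r(t)}|x|^2u\circ dB(t).
\]
Here $H=A$ and Theorem \ref{high}(3) applies. Along a unit speed billiard trajectory with chords of length $2l$, the function $|x|^2$ is, up to a constant, the periodic extension of $s^2$ from $[-l,l]$. Its cosine coefficients are $4l^2(-1)^j/(\pi j)^2$, at frequencies $\pi j/l$. So one chord contributes $16\zeta(3)l^4/\pi^3$ to the energy. Chords in a fixed direction are indexed by $y$ in the unit disc, with $l^2=1-|y|^2$, and $\int l^4dy=\pi/3$. Also $(2\pi)^{-3}\int|\xi|e^{-|\xi|^2}d\xi=1/(4\pi^2)$. Hence $\mathcal E(|x|^2)=4\zeta(3)/(3\pi^4)$, and
\[
\lim_{t\downarrow0}\sum_{n=1}^\infty\big(e^{t\Lambda_n}-e^{t\mu_n}\big)=\frac{2\zeta(3)}{3\pi^4}\sum_{i=1}^N\pi_i\sigma_i^2.
\]
\end{example}

\end{document}
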